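\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Dimension-Free Efficiency Guarantees for\\ Strategyproof Linear Regression with Superquadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much squared error a truthful linear regression rule must incur when each agent holds a private label and minimizes the expected $p$-th power of their own prediction error. With $d$ parameters, \citet{huang2026} proved that the optimal approximation ratio is $d+1$ at $p=2$. For $p>2$ they gave an upper bound lying strictly between $1+d/2$ and $d+1$.

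We remove the dependence on the dimension. For every $p>2$ and every design, there is a mechanism that is strategyproof in expectation and has ratio at most $842$. The constant does not depend on $d$, on the number of agents, or on $p$, so the optimal ratio drops from $d+1$ to $O(1)$ as soon as $p$ exceeds $2$. We also bound the optimal ratio by $1+d/\max\{2,p-1\}$, which improves the earlier guarantee in every dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression model is often trained on labels supplied by the people who will be affected by its predictions. Under ordinary least squares (OLS), such a person can pull their prediction toward their true label by exaggerating their report. \emph{Strategyproof linear regression} seeks fitting rules that remove this incentive without using money \citep{perote2004,dekel2010,chen2018}. The quality of a rule is its worst-case squared error relative to OLS on the true labels.

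\citet{huang2026} determined this ratio in several settings. With $d$ free coefficients, it is exactly $d+1$ for deterministic rules. For rules that are strategyproof in expectation (SPIE), it depends on the exponent $p$ of the agents' loss: it is below $2$ for $p=1$, and it is again $d+1$ for $p=2$. For $p>2$, their Theorem~4.6 gives the upper bound
\begin{equation}
1+d\Bigl(\frac12+\lambda_p\Bigr),\qquad
\lambda_p=\frac{2}{2+(1+\sqrt2)^{p-2}+(1+\sqrt2)^{2-p}}\in\Bigl(0,\frac12\Bigr).
\label{eq:old}
\end{equation}
This bound is linear in $d$ for every $p>2$, and it tends to $d+1$ as $p$ decreases to $2$. It leaves open whether agents who are more averse to large errors than the designer force a loss that grows with the dimension.

\paragraph{Our results.}
We show that they do not. Table~\ref{tab:results} compares the bounds.

Our main result is an SPIE mechanism with ratio at most $841+\varepsilon$, for every $p>2$, every design and every $\varepsilon>0$ (Theorem~\ref{thm:main}). The model is exactly that of \citet{huang2026}. In particular, the incentive constraints hold with no error, and realizable data are fitted exactly.

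The mechanism uses rare large perturbations in place of payments. When $p>2$, such a perturbation can matter to an agent while adding almost no squared error. The difficulty is that perturbing a linear model moves many predictions at once, so agents cannot be charged separately. We identify a class of \emph{regular} fits for which the charges can nevertheless be matched exactly. We then use a determinant maximization to show that some distribution over regular fits is accurate up to a constant factor.

For small $d$ or large $p$, two simple mechanisms do better. A Gaussian instrumental-variable fit has ratio $1+d/(p-1)$ (Theorem~\ref{thm:gaussian}). A retuned version of the lottery of \citet{huang2026} has ratio arbitrarily close to $1+d/2$ (Theorem~\ref{thm:twofit}). Thus \eqref{eq:old} is strictly improved for every $d\ge1$ and every $p>2$.

\begin{table}[t]
\centering
\caption{Upper bounds on the optimal SPIE ratio $\rho_p(d)$, defined as an infimum in Section~\ref{sec:model}.}
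\label{tab:results}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Individual loss & \citet{huang2026} & This paper\\
\midrule
$p=2$ & $d+1$ (tight) & --\\
$2<p\le3$ & $1+d(\frac12+\lambda_p)$ & $\min\{841,\ 1+d/2\}$\\
$p>3$ & $1+d(\frac12+\lambda_p)$ & $\min\{841,\ 1+d/(p-1)\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Strategic regression and facility location.}
Truthful regression rules were developed by \citet{perote2004}, \citet{dekel2010} and \citet{chen2018}. The closest work to ours is \citet{huang2026}, whose model and notation we adopt. Fitting a constant is facility location on a line. There, \citet{feldman2013} treat the sum-of-squares objective, and \citet{fotakis2013} treat concave individual costs.

\paragraph{Risk as a substitute for money.}
Using lotteries to impose costs on agents is an established idea. \citet{kovac2009} study it for a single agent with single-peaked preferences and no transfers. \citet{mirrlees1999} and \citet{miller2013} show, in other models, that extreme outcomes can bring a principal close to the first best. Our penalties act like burnt money \citep{hartline2008}, and their form comes from the standard payment identity \citep{myerson1981}. The additional constraint here is that one random vector in a fixed subspace must deliver all agents' penalties at once.

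\paragraph{Row selection for least squares.}
Without incentives, $O(d)$ labels suffice for a constant approximation \citep{chenprice2019,chkifa2023}, and volume sampling gives ratio $d+1$ from $d$ labels \citep{derezinski2017}. We also need every selected label to be nearly interpolated. Our selection argument follows the determinant-maximization approach to volumetric spanners \citep{hazan2013,bhaskara2023}, and its weights solve a variant of the $\ell_1$ Lewis-weight equation \citep{cohen2015}. The distribution in Theorem~\ref{thm:gaussian} is a $p$-th power analogue of volume-rescaled sampling \citep{derezinski2019}.

\section{Model and preliminaries}
\label{sec:model}

\paragraph{Data and dimension.}
The public design $X\in\R^{n\times d}$ has full column rank and rows $x_i^\top$. Agent $i$ privately knows a label $y_i\in\R$. The hypothesis class is complete, so the feasible prediction vectors form the subspace $L=\col(X)$. A mechanism maps reports $y\in\R^n$ to a random vector $Z(y)\in L$.

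We write $\norm\cdot$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\log$ for the natural logarithm. For $S\subseteq[n]$, the symbols $y_S$ and $X_S$ keep the rows in $S$.

\paragraph{Social objective.}
Let $H$ be the orthogonal projector onto $L$, let $r^\star=(I-H)y$, and let $\OPT(y)=\norm{r^\star}^2$. A mechanism has \emph{ratio at most $c$} if
\[
\E\norm{Z(y)-y}^2\le c\,\OPT(y)\qquad\text{for all }y\in\R^n,
\]
including those with $\OPT(y)=0$.

\paragraph{Individual incentives.}
The exponent $p$ is public. A mechanism is \emph{SPIE} if
\[
\E|Z_i(y)-y_i|^p\le\E|Z_i(y+\delta e_i)-y_i|^p
\qquad\text{for all }i\in[n],\ y\in\R^n,\ \delta\in\R.
\]
A report-independent mixture of SPIE mechanisms is SPIE. Let $\rho_p(d)$ be the infimum of all $c$ such that every design with $d$ columns admits an SPIE mechanism with ratio at most $c$. Unless stated otherwise, $p>2$. We put $\psi(a)=\operatorname{sgn}(a)|a|^{p-1}$, so that $|a|^p$ has derivative $p\psi(a)$.

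\paragraph{Linear fits.}
A \emph{linear fit} is a matrix $A\in\R^{n\times n}$ with $\col(A)\subseteq L$ and $AX=X$. Its residual matrix is $B=I-A$. The fit \emph{ignores} agent $i$ if $Ae_i=0$, and it \emph{interpolates} agent $i$ if $e_i^\top B=0$. We call $A$ \emph{implementable} if, for every $\varepsilon>0$, there is an SPIE mechanism that returns a finite lottery at each profile and satisfies
\[
\E\norm{Z(y)-Ay}^2\le\varepsilon\,\OPT(y)\qquad\text{for all }y.
\]
Implementability is preserved by rescaling agents. If $W$ is a positive diagonal matrix and $\widehat A$ is implementable for the design $WX$, then $W^{-1}\widehat AW$ is implementable for $X$. Indeed, passing from $\widehat Z$ to $Z(y)=W^{-1}\widehat Z(Wy)$ multiplies each agent's loss by a constant. It changes squared norms and optima by factors bounded in terms of $W$ alone.

\section{A constant approximation for every $p>2$}
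\label{sec:main}

We first define regular fits and prove that they are implementable. We then construct a regular fit that is accurate on a given ellipsoid of label vectors. A separation argument turns these fits into one distribution that is accurate on every profile.

\subsection{Implementing a regular fit}

\begin{definition}[Regular fit]
\label{def:regular}
A linear fit $A=I-B$ is \emph{regular} if there are a set $J\subseteq[n]$, a matrix $T$ with $n$ columns and $TX=0$, and, for each $j\in J$, a number $q_j\in(0,1/14]$, a unit vector $\tau_j$ and a vector $\varphi_j$, such that:
\begin{enumerate}
\item[(R1)] every agent $i\notin J$ is ignored or interpolated, and has $Te_i=0$;
\item[(R2)] for $j\in J$, we have $Te_j=q_j\tau_j$, $\norm{\varphi_j-2\tau_j}\le1$, and $(By)_j=\ip{\varphi_j}{Ty}$ for all $y$;
\item[(R3)] $\sum_{j\in J}2q_j\tau_j\tau_j^\top\preceq I$.
\end{enumerate}
\end{definition}

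For $j\in J$, put
\[
m_j=\norm{\varphi_j}\in[1,3],\qquad b_j=B_{jj}=q_j\ip{\varphi_j}{\tau_j}\in(0,3/14].
\]
Agent $j$'s prediction follows their report with slope $1-b_j\ge11/14$. In this sense a regular fit nearly interpolates every report that it uses. If $J=\varnothing$, the fit is already strategyproof, so assume $J\ne\varnothing$.

\paragraph{Penalties.}
If payments were available, charging agent $j$ the amount $\frac{1-b_j}{b_j}|(By)_j|^p$ would make the fit truthful. We may add any term that does not depend on $y_j$. We use this freedom to keep the agents' charges in roughly fixed proportions. Let $\Pi_j=I-\tau_j\tau_j^\top$ and define
\begin{equation}
u_j(\xi)=\frac{1-b_j}{b_j}\Bigl(|\ip{\varphi_j}{\xi}|^p+m_j^p\norm{\Pi_j\xi}^p\Bigr).
\label{eq:penalty}
\end{equation}
The intended penalty is $u_j(Ty)$. Its second term does not depend on $y_j$, because $\Pi_jTe_j=0$. The next lemma delivers these penalties through feasible perturbations, while leaving each agent's marginal loss unchanged.

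\begin{lemma}[Delivering the penalties]
\label{lem:moments}
Let $A$ be regular and let $L_0=\operatorname{span}\{Ae_j:j\in J\}$. There are a finite list $\mathcal V$ of vectors in $L_0$ and constants $t_0,C>0$ with the following property. For $0<t\le t_0$ and every unit vector $\xi$, there are weights $c_v(t,\xi)\in[0,C]$, continuous in $\xi$, such that for all $j\in J$, with $r_j=\ip{\varphi_j}{\xi}$,
\begin{align}
\sum_{v\in\mathcal V}t^pc_v(t,\xi)\bigl(|r_j+v_j/t|^p-|r_j|^p\bigr)&=u_j(\xi),\label{eq:match1}\\
\sum_{v\in\mathcal V}t^pc_v(t,\xi)\bigl(\psi(r_j+v_j/t)-\psi(r_j)\bigr)&=0.\label{eq:match2}
\end{align}
\end{lemma}

\begin{proof}[Proof Sketch]
Charge agent $j$ by perturbing along $Ae_j$. By (R2) and (R3), the total that spills over onto any other agent of $J$ is at most $112/121$ of that agent's own penalty. Hence the limiting equations at $t=0$ have a positive solution. They also have full rank, so the solution persists for small $t$. Appendix~\ref{app:moments} gives the complete proof.
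\end{proof}

\paragraph{Mechanism: Rare perturbation.}
Fix $t\le t_0$ so small that $\pi:=t^pC|\mathcal V|<1$. If $Ty=0$, return $Ay$. Otherwise put $\xi=Ty/\norm{Ty}$ and return
\begin{equation}
Z(y)=\begin{cases}
Ay-\norm{Ty}\,v/t,&\text{with probability }t^pc_v(t,\xi)\text{ for each }v\in\mathcal V,\\
Ay,&\text{with the remaining probability.}
\end{cases}
\label{eq:mechanism}
\end{equation}
All outcomes lie in $L$, and $Ay$ is returned with probability at least $1-\pi$.

\begin{lemma}[Rare-perturbation strategyproofness]
\label{lem:implement}
For all sufficiently small $t$, the mechanism \eqref{eq:mechanism} is SPIE. Moreover, every regular fit is implementable.
\end{lemma}

\begin{proof}
By (R1), an ignored agent outside $J$ has no effect on the lottery. An interpolated agent $i\notin J$ has $v_i=0$ for all $v\in L_0$, so truthful reporting gives them zero loss.

Fix $j\in J$ and a report profile $y$. Write $b=b_j$ and $a=(By)_j$, and let $\varrho=y_j-Z_j(y)$ be the random residual. Since $u_j$ is homogeneous of degree $p$, Lemma~\ref{lem:moments} gives
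\begin{equation}
\E\psi(\varrho)=\psi(a),\qquad
U_j(y):=\E|\varrho|^p=|a|^p+u_j(Ty)=\frac{|a|^p}{b}+f_j(y_{-j}),
\label{eq:truthful-loss}
\end{equation}
where $f_j$ comes from the second term of \eqref{eq:penalty}. These identities also hold when $Ty=0$.

Let $D(a,\delta)=|a+\delta|^p-|a|^p-p\psi(a)\delta\ge0$. Suppose the agent's true label is $y_j+\delta$. Reporting $y_j$ then costs
\[
\E|\varrho+\delta|^p=U_j(y)+p\psi(a)\delta+\E D(\varrho,\delta)
\ge U_j(y)+p\psi(a)\delta+(1-\pi)D(a,\delta).
\]
Reporting the truth replaces $a$ by $a+b\delta$. By \eqref{eq:truthful-loss}, it costs
\[
U_j(y+\delta e_j)=U_j(y)+p\psi(a)\delta+D(a,b\delta)/b.
\]
It therefore suffices that $D(a,b\delta)\le(1-\pi)\,b\,D(a,\delta)$ for all $a$ and all $\delta\neq0$.

By homogeneity, the quotient $D(a,b\delta)/(bD(a,\delta))$ is a continuous function of $a/\delta\in\R$. It is less than $1$ everywhere, because $D(a,\cdot)$ is strictly convex and vanishes at $0$. By Taylor expansion it tends to $b<1$ as $|a/\delta|\to\infty$. Its supremum is thus less than $1$, and the required inequality holds for all $j\in J$ once $t$ is small.

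Finally, $TX=0$ gives $Ty=Tr^\star$, so
\[
\E\norm{Z(y)-Ay}^2\le t^{p-2}\,C\,\norm{T}_{\rm op}^2\sum_{v\in\mathcal V}\norm v^2\cdot\OPT(y).
\]
The coefficient of $\OPT(y)$ tends to zero with $t$, because $p>2$.
\end{proof}

\subsection{Selecting an accurate regular fit}

Interpolating $d$ independent rows gives a regular fit, but such fits cannot beat $d+1$ in the worst case. The next lemma shows that regular fits can be far more accurate.

\begin{lemma}[Regular-fit efficiency]
\label{lem:select}
Let $R\in\R^{n\times n}$ be positive semidefinite with unit diagonal. Every full-column-rank design admits a regular fit whose residual matrix satisfies
\[
(BRB^\top)_{kk}\le29^2=841\qquad\text{for every }k\in[n].
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Think of $R$ as the covariance of the labels. We select a set $S$ of agents and use a slight modification of generalized least squares with covariance $\Sigma=R_S+\diag(\sigma)$, where $R_S$ is the principal submatrix. The variances $\sigma_j$ minimize a penalized log-determinant, and $S$ maximizes the resulting minimum. Optimality in $\sigma$ gives (R2). Since removing an agent from $S$ does not help, each $q_j$ is small. Since adding an agent does not help, every omitted label is predicted well. Appendix~\ref{app:select} gives the complete proof.
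\end{proof}

\begin{theorem}[A uniform constant upper bound]
\label{thm:main}
For every $p>2$, every full-column-rank design and every $\varepsilon>0$, there is an SPIE mechanism with squared-error approximation ratio at most $841+\varepsilon$. It returns a finite lottery at each profile. In particular, $\rho_p(d)\le841$ for all $p>2$ and $d\ge1$.
\end{theorem}

\begin{proof}
Fix $\kappa>841$. Let $\mathcal C$ be the convex hull of the matrices $B^\top B$, where $I-B$ ranges over implementable fits. We claim that $\mathcal C$ meets the open convex set of symmetric matrices $M\prec\kappa I$.

Otherwise, separation gives a nonzero symmetric $R_0$ such that every implementable fit satisfies
\[
\tr(BR_0B^\top)\ge\sup_{M\prec\kappa I}\tr(R_0M).
\]
The supremum is finite, so $R_0\succeq0$ and the supremum equals $\kappa\tr R_0>0$.

For $\eta>0$, let $R_1=R_0+\eta I$, and let $W$ be diagonal with $W_{kk}=(R_1)_{kk}^{-1/2}$. Apply Lemma~\ref{lem:select} to the design $WX$ and the matrix $WR_1W$, and call the resulting residual matrix $\widehat B$. By Lemma~\ref{lem:implement} and rescaling, $B=W^{-1}\widehat BW$ is the residual matrix of an implementable fit for $X$. It satisfies $(BR_1B^\top)_{kk}\le841(R_1)_{kk}$ for all $k$. Hence
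\[
\kappa\tr R_0\le\tr(BR_1B^\top)\le841(\tr R_0+n\eta),
\]
which fails for small $\eta$. This proves the claim.

There is therefore a finitely supported distribution over implementable fits with $\E B^\top B\preceq\kappa I$. It does not depend on the reports. Since $By=Br^\star$, we have $\E\norm{Ay-y}^2\le\kappa\OPT(y)$ for all $y$. Draw $A$ from this distribution and implement it with error parameter $\varepsilon'$. The resulting mechanism is SPIE, and Minkowski's inequality bounds its ratio by $(\sqrt\kappa+\sqrt{\varepsilon'})^2$. Take $\kappa$ close to $841$ and $\varepsilon'$ close to $0$.
\end{proof}

\paragraph{Why does the ratio jump at $p=2$?}
A perturbation of size $1/t$ and probability $t^p$ costs an agent a constant, and it costs the designer $t^{p-2}$. For any fixed $p>2$, the designer's cost can be made negligible. At $p=2$ it does not depend on $t$, and indeed $\rho_2(d)=d+1$ \citep[Theorems~3.1 and~4.5]{huang2026}. As $p$ decreases to $2$, our guarantee stays the same, but the perturbations become larger and rarer.

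\section{Better bounds in low dimension}
\label{sec:small}

\subsection{Large powers: an upper bound of $1+d/(p-1)$}

The next mechanism balances incentives through its sampling distribution alone. Only $L$ matters, so assume $X^\top X=I_d$.

\paragraph{Mechanism: Gaussian instruments.}
Draw $\Omega\in\R^{n\times d}$ with density proportional to $|\det(\Omega^\top X)|^p$ with respect to the standard Gaussian measure. Return
\begin{equation}
Z(y)=X(\Omega^\top X)^{-1}\Omega^\top y.
\label{eq:gaussian}
\end{equation}

\begin{theorem}[Gaussian instruments]
\label{thm:gaussian}
For every $p>2$, the mechanism \eqref{eq:gaussian} is SPIE and satisfies
\[
\E\norm{Z(y)-y}^2=\Bigl(1+\frac d{p-1}\Bigr)\OPT(y).
\]
\end{theorem}

\begin{proof}
Let $w_i^\top$ be the rows of $\Omega$, let $M=\Omega^\top X=\sum_iw_ix_i^\top$, and let $\E_0$ denote expectation under the unweighted Gaussian measure. Fix an agent $i$. Schur's determinant formula gives
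\begin{align*}
a&:=\det(M)\,(y_i-Z_i(y))=\det\begin{pmatrix}M&\Omega^\top y\\x_i^\top&y_i\end{pmatrix},\\
\ell&:=\det(M)\,x_i^\top M^{-1}w_i=-\det\begin{pmatrix}M&w_i\\x_i^\top&0\end{pmatrix}.
\end{align*}
In each determinant, subtract $w_i$ times the last row from the upper block. This shows that $a$ does not depend on $w_i$, and that $\ell$ is linear in $w_i$. The agent's expected loss from reporting $y_i+\delta$ is $\E_0|a-\delta\ell|^p/\E_0|\det M|^p$. Given the other rows, $\ell$ has mean zero under $\E_0$. By Jensen's inequality, $\delta=0$ is optimal.

For efficiency, note that $Z(y)-Hy=XM^{-1}\Omega^\top r^\star$. Since $X^\top r^\star=0$, the vector $\Omega^\top r^\star$ is centered Gaussian with covariance $\OPT(y)I_d$ and is independent of $M$. Reweighting by a function of $M$ preserves this. The expected cost is thus $(1+\E\norm{M^{-1}}_F^2)\OPT(y)$.

Under $\E_0$, the matrix $M$ is standard Gaussian. Let $\zeta_k$ be the distance from its $k$-th row to the span of the other rows. Column $k$ of $M^{-1}$ has norm $1/\zeta_k$, and $|\det M|$ is $\zeta_k$ times a function of the other rows. Given those rows, $\zeta_k$ is the absolute value of a standard normal variable. Hence
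\[
\E\norm{M^{-1}}_F^2=d\,\frac{\E_0\zeta_1^{p-2}}{\E_0\zeta_1^{p}}=\frac d{p-1}.\qedhere
\]
\end{proof}

\subsection{Powers near two: an upper bound of $1+d/2$}

For $2<p<3$, it is better to use the two-fit lottery of \citet[Section~4.3]{huang2026}. The construction and its analysis are theirs. Our only change is to let the extrapolation length grow.

\begin{theorem}[Long extrapolation]
\label{thm:twofit}
For every $p>2$ and $d\ge1$, we have $\rho_p(d)\le1+d/2$.
\end{theorem}

\begin{proof}
Draw a set $S$ of size $d$ with probability proportional to $\det(X_S)^2$, and let $U=XX_S^{-1}y_S$. Then $\E U=Hy$ and $\E\norm{U-Hy}^2\le d\,\OPT(y)$ (\citealp{derezinski2017}; see also \citealp[Lemma~D.1]{huang2026}). Let $V$ be an independent copy of $U$.

Fix $a>0$. Independently let $\omega=1/2$ with probability $1-\pi$, and let $\omega=-a$ and $\omega=1+a$ each have probability $\pi/2$. Return $(1-\omega)U+\omega V$. Choose $\pi\in(0,1)$ so that
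\[
\E[(1-\omega)\psi(\omega)]=(1-\pi)2^{-p}-\frac\pi2\bigl((1+a)a^{p-1}+a(1+a)^{p-1}\bigr)=0.
\]
This forces $\pi\le(2a)^{-p}$.

Condition on the two samples. An agent in neither sample cannot affect the outcome, and an agent in both has zero truthful loss. Suppose agent $i$ is only in the first, and let $s=V_i-y_i$. A deviation $\delta$ gives loss $\E|\omega s+(1-\omega)\delta|^p$. This is convex in $\delta$, with derivative $p\psi(s)\E[(1-\omega)\psi(\omega)]=0$ at $\delta=0$. The remaining case is symmetric, so the mechanism is SPIE.

By independence and unbiasedness, its ratio is at most
\[
1+d\,\E[(1-\omega)^2+\omega^2]=1+d\Bigl(\frac12+2\pi\bigl(a+\tfrac12\bigr)^2\Bigr).
\]
This tends to $1+d/2$ as $a\to\infty$.
\end{proof}

\section{Conclusion and Discussion}

For every $p>2$ and $d\ge1$, we have shown that
\[
\rho_p(d)\le\min\Bigl\{841,\ 1+\frac{d}{\max\{2,p-1\}}\Bigr\}.
\]
The price of strategyproofness is therefore $\Theta(1)$ uniformly over all superquadratic powers, whereas it is $d+1$ for squared loss.

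We have not determined the optimal constant, and we do not expect $841$ to be close to it. The distribution in Theorem~\ref{thm:main} comes from a separation argument, and we give no polynomial-time construction. The mechanism also relies on knowing $p$ and on being able to return very distant predictions. It would be interesting to learn how much of the guarantee survives when the exponent is known only approximately or the hypothesis set is bounded.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Analysis of the rare perturbations}
\label{app:moments}

This appendix proves Lemma~\ref{lem:moments}. For $j\in J$, let $v^j=Ae_j/(1-b_j)\in L_0$. Then $v^j_j=1$, and (R2) gives
\begin{equation}
v^j_i=-\frac{q_j\ip{\varphi_i}{\tau_j}}{1-b_j}\quad(i\in J\setminus\{j\}),
\qquad\text{where}\quad\frac{q_j}{1-b_j}\le\frac1{11}.
\label{eq:directions}
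\end{equation}
Define the spillover matrix $N^{(p)}\in\R^{J\times J}$ by $N^{(p)}_{ij}=|v^j_i|^p$ for $i\ne j$, with zero diagonal. Powers and $\psi$ are applied to vectors coordinatewise.

\subsection{Bounding the spillover}

\begin{lemma}[Spillover bound]
\label{lem:spill}
For every exponent $p\ge2$ and every unit vector $\xi$, the vector $u=(u_j(\xi))_{j\in J}$ satisfies $u_j\ge11(m_j/2)^p$ and, coordinatewise,
\[
N^{(p)}u\le\frac{112}{121}\,u.
\]
\end{lemma}

\begin{proof}
Let $a_j=\ip{\varphi_j}{\tau_j}\in[1,3]$, so that $b_j=q_ja_j$. Let $s_j\ge0$ be the sine of the angle between $\varphi_j$ and $\tau_j$.

The bound $\norm{\varphi_j-2\tau_j}\le1$ has three consequences. The distance from $2\tau_j$ to the line $\R\varphi_j$ is $2s_j\le1$. The distance from $\varphi_j$ to the line $\R\tau_j$ is $m_js_j\le1$. Expanding the square gives $m_j^2\le4a_j-3$. Therefore
\begin{equation}
m_j^2(1+s_j)\le4a_j-3+m_j\le4a_j\le12.
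\label{eq:upper-angle}
\end{equation}
Using $a_j^2=m_j^2(1-s_j^2)$, \eqref{eq:upper-angle} and $s_j\le1/2$, we also get
\begin{equation}
m_j^2(1-s_j)=\frac{a_j^2}{1+s_j}\ge\frac{a_jm_j^2}{4},
\qquad
\frac{m_j^2(1-s_j)}2\ge\frac{m_j^2}4.
\label{eq:lower-angle}
\end{equation}

The orthogonal projectors onto $\R\varphi_j$ and $\R\tau_j$ differ by an operator of norm $s_j$. Hence
\[
\ip{\varphi_j}{\xi}^2+m_j^2\norm{\Pi_j\xi}^2
=m_j^2\bigl(1+\ip{\varphi_j/m_j}{\xi}^2-\ip{\tau_j}{\xi}^2\bigr)
\in\bigl[m_j^2(1-s_j),\,m_j^2(1+s_j)\bigr].
\]
For $x,x'\ge0$ with $x^2+x'^2=z$, we have $z(z/2)^{(p-2)/2}\le x^p+x'^p\le z\cdot z^{(p-2)/2}$. Combining this with \eqref{eq:upper-angle} and \eqref{eq:lower-angle} yields
\begin{equation}
11\Bigl(\frac{m_j}2\Bigr)^p\le\frac{1-b_j}{q_j}\Bigl(\frac{m_j}2\Bigr)^p\le u_j\le\frac{4(1-b_j)}{q_j}\bigl(\sqrt{12}\bigr)^{p-2}.
\label{eq:u-bounds}
\end{equation}

By \eqref{eq:directions}, $|v_i^j|\le m_i/11$ for $i\ne j$. Bound $p-2$ of the powers of $|v_i^j|$ in this way, and keep the other two exact. Then \eqref{eq:u-bounds}, (R3) and $\sqrt{12}/11<1/2$ give
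\begin{align*}
\sum_{j\ne i}|v_i^j|^pu_j
&\le\Bigl(\frac{\sqrt{12}\,m_i}{11}\Bigr)^{p-2}\sum_{j\in J}\frac{4q_j\ip{\varphi_i}{\tau_j}^2}{1-b_j}\\
&\le\Bigl(\frac{m_i}2\Bigr)^{p-2}\cdot\frac{14}{11}\cdot2m_i^2
=\frac{112}{11}\Bigl(\frac{m_i}2\Bigr)^p\le\frac{112}{121}\,u_i.\qedhere
\end{align*}
\end{proof}

Thus $N=N^{(p)}$ is a strict contraction in the norm $\max_j|x_j|/u_j$. So is every matrix whose entries have the same absolute values as those of $N$. In particular, $I+N$ is invertible. Since $N$ has nonnegative entries, every unit vector $\xi$ satisfies
\begin{equation}
(I+N)^{-1}u(\xi)=\sum_{k\ge0}N^{2k}\bigl(u(\xi)-Nu(\xi)\bigr)\ge\frac9{121}\,u(\xi)\ge\frac9{11}\,2^{-p}
\label{eq:positive}
\end{equation}
in every coordinate.

\subsection{Controlling marginal losses}

\begin{lemma}[Full rank]
\label{lem:span}
For $p>2$, the vectors $\psi(v_J)$ with $v\in L_0$ span $\R^J$.
\end{lemma}

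\begin{proof}
First let $p\ge3$. The matrix with columns $\psi(v^j_J)$ is the identity plus a matrix whose entrywise absolute value is $N^{(p-1)}$. By Lemma~\ref{lem:spill} at the exponent $p-1\ge2$, it is invertible.

Now let $2<p<3$, and suppose $\sum_{k\in J}\alpha_k\psi(v_k)=0$ for all $v\in L_0$. For distinct $i,k\in J$, Lemma~\ref{lem:spill} gives $N_{ik}u_k<u_i$ and $N_{ki}u_i<u_k$, so $|v^k_iv^i_k|<1$. Thus the coordinate functionals $v\mapsto v_i$ and $v\mapsto v_k$ are linearly independent on $L_0$.

Fix $i\in J$. A real vector space is not a finite union of proper subspaces, so some $w\in L_0$ has $w_i=0$ and $w_k\ne0$ for all $k\in J\setminus\{i\}$. Along the line $v=w+sv^i$, every term with $k\ne i$ is smooth near $s=0$. The remaining term is $\alpha_i\psi(s)$, and $\psi$ is not twice differentiable at $0$. Hence $\alpha_i=0$.
\end{proof}

\subsection{Matching the moments exactly}

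\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By Lemma~\ref{lem:span}, choose $w^j\in L_0$ for $j\in J$ so that the vectors $\psi(w^j_J)$ form a basis of $\R^J$. Let $\mathcal V$ list the $4|J|$ vectors $\pm v^j$ and $\pm w^j$. For $x\in\R^J$, put
\[
\mathsf m(x)=(|x|^p,\psi(x))\in\R^J\times\R^J,
\]
and let $M_0$ have columns $\mathsf m(v_J)$ for $v\in\mathcal V$.

Adding the columns for $\pm v^j$ gives $(2(I+N)e_j,0)$. Subtracting the columns for $\pm w^j$ gives $(0,2\psi(w^j_J))$. Hence $M_0$ has full row rank.

For $\gamma>0$, let
\[
\mu(\xi)=(I+N)^{-1}\Bigl(u(\xi)-\gamma\sum_{j\in J}|w^j_J|^p\Bigr).
\]
By \eqref{eq:positive}, we can fix $\gamma$ so small that $\mu(\xi)$ is positive on the whole unit sphere. Give each of $\pm v^j$ the weight $\mu_j(\xi)/2$, and each of $\pm w^j$ the weight $\gamma/2$. The resulting weight vector $c^0(\xi)$ is positive and continuous, and
\[
M_0c^0(\xi)=(u(\xi),0).
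\]

Let $r=(\ip{\varphi_j}{\xi})_{j\in J}$, and let $M=M(t,\xi)$ have columns $\mathsf m(v_J+tr)-\mathsf m(tr)$. By homogeneity, \eqref{eq:match1} and \eqref{eq:match2} together are equivalent to $Mc=(u(\xi),0)$. As $t\to0$, the matrix $M$ converges to $M_0$ uniformly on the unit sphere. For small $t$ it therefore has full row rank, and
\[
c(t,\xi)=c^0(\xi)+M^\top(MM^\top)^{-1}(M_0-M)c^0(\xi)
\]
is a solution. This solution is continuous in $\xi$ and converges uniformly to $c^0(\xi)$. By compactness of the sphere, it is positive and uniformly bounded for all small $t$.
\end{proof}

\section{Construction and analysis of the regular fit}
\label{app:select}

This appendix proves Lemma~\ref{lem:select}. Write $R=GG^\top$, where the rows $g_i^\top$ of $G$ are unit vectors. Let $R_S=G_SG_S^\top$ be the principal submatrix on $S$. We abbreviate $S\setminus\{j\}$ and $S\cup\{k\}$ by $S-j$ and $S+k$.

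\subsection{A penalized determinant}

Call $S\subseteq[n]$ \emph{spanning} if $X_S$ has rank $d$. For such a set, let
\[
J(S)=\{j\in S:S-j\text{ is spanning}\}.
\]
If $S\subseteq S'$, then $J(S)\subseteq J(S')$. For $\sigma\in(0,\infty)^S$, define
\begin{align*}
\Sigma&=R_S+\diag(\sigma),\\
\Delta_S(\sigma)&=\det(\Sigma)\det(X_S^\top\Sigma^{-1}X_S),\\
Q&=\Sigma^{-1}-\Sigma^{-1}X_S(X_S^\top\Sigma^{-1}X_S)^{-1}X_S^\top\Sigma^{-1}.
\end{align*}
Set $\Delta_S=0$ when $S$ is not spanning. If $\sigma$ has coordinates outside $S$, then $\Delta_S$ ignores them.

\paragraph{Matrix identities.}
The matrix $\Sigma^{1/2}Q\Sigma^{1/2}$ is the orthogonal projector onto $\col(\Sigma^{-1/2}X_S)^\perp$. Hence
\begin{equation}
0\preceq Q\preceq\Sigma^{-1},\quad Q\Sigma Q=Q,\quad\ker Q=\col(X_S),\quad\col(I-\Sigma Q)\subseteq\col(X_S).
\label{eq:Q}
\end{equation}
The bordered matrix $\bigl(\begin{smallmatrix}\Sigma&X_S\\X_S^\top&0\end{smallmatrix}\bigr)$ has determinant $(-1)^d\Delta_S$, and $Q$ is the upper-left block of its inverse. Cramer's rule and differentiation give
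\begin{equation}
Q_{jj}=\frac{\Delta_{S-j}}{\Delta_S}=\frac{\partial\log\Delta_S}{\partial\sigma_j},
\qquad
\frac{\partial Q_{jj}}{\partial\sigma_i}=-Q_{ij}^2.
\label{eq:derivatives}
\end{equation}
In particular, $Q_{jj}>0$ exactly when $j\in J(S)$. For $j\in S\setminus J(S)$, we have $Qe_j=0$ and $e_j\in\col(X_S)$, and $\Delta_S$ does not depend on $\sigma_j$.

\paragraph{Convexity.}
We have $\Delta_S=\lim_{t\to\infty}t^{-d}\det(\Sigma+tX_SX_S^\top)$. Expanding in the variables $\sigma_i$ gives
\begin{equation}
\Delta_S(\sigma)=\sum_{K\subseteq S}c_K\prod_{i\in S\setminus K}\sigma_i,
\qquad
c_K=\lim_{t\to\infty}t^{-d}\det(R_K+tX_KX_K^\top)\ge0.
\label{eq:polynomial}
\end{equation}
The limits exist because these determinants are polynomials in $t$ of degree at most $d$. When $|K|=d$, we have $c_K=\det(X_K)^2$. Since all coefficients are nonnegative, $\log\Delta_S$ is convex in the variables $\log\sigma_i$.

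\paragraph{The selection rule.}
Let $\Lambda=1+2\log14$. For spanning $S$, define
\[
F_S(\sigma)=\log\Delta_S(\sigma)+\sum_{j\in J(S)}\frac4{\sigma_j}-\Lambda|S|,
\qquad
\Phi(S)=\min_\sigma F_S(\sigma).
\]
To see that the minimum is attained, recall that only the coordinates in $J(S)$ matter. For $j\in J(S)$, choose a spanning set $K\subseteq S-j$ of size $d$. Then $j\in S\setminus K\subseteq J(S)$, and \eqref{eq:polynomial} gives
\[
F_S(\sigma)\ge\log c_K-\Lambda|S|+\sum_{i\in S\setminus K}\Bigl(\log\sigma_i+\frac4{\sigma_i}\Bigr).
\]
Each summand is bounded below and tends to infinity at both ends of $(0,\infty)$. So on any sublevel set of $F_S$, the coordinate $\sigma_j$ stays in a compact subinterval of $(0,\infty)$.

From now on, fix a spanning set $S$ that maximizes $\Phi$, and fix a minimizer $\sigma$ of $F_S$. Let $J=J(S)$, and let $\Sigma$ and $Q$ refer to this choice. For $j\in J$, stationarity gives $Q_{jj}=4/\sigma_j^2$. We write
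\begin{equation}
q_j=\sqrt{Q_{jj}}=\frac2{\sigma_j},
\qquad
\theta_j=\frac4{\sigma_j}=\sigma_j\frac{\partial\log\Delta_S}{\partial\sigma_j}
\qquad(j\in J).
\label{eq:stationary}
\end{equation}
Thus $\Phi(S)=\log\Delta_S(\sigma)+\sum_{j\in J}\theta_j-\Lambda|S|$.

\subsection{Selected agents are nearly interpolated}

\begin{lemma}[Removing an agent]
\label{lem:remove}
Every $j\in J$ has $q_j\le1/14$.
\end{lemma}

\begin{proof}
Let $S'=S-j$, so that $\log\Delta_{S'}=\log\Delta_S+\log Q_{jj}$. For $i\in J$, \eqref{eq:derivatives} gives
\[
\bar\theta_i:=\sigma_i\frac{\partial\log\Delta_{S'}}{\partial\sigma_i}(\sigma)=\theta_i-\frac{\sigma_iQ_{ij}^2}{Q_{jj}}.
\]
By \eqref{eq:polynomial}, $\bar\theta_i\ge0$. Also $\bar\theta_i\le\theta_i$, and $\bar\theta_i=0$ unless $i\in J(S')$. Since $\diag(\sigma)\preceq\Sigma$,
\[
\sum_{i\in J}(\theta_i-\bar\theta_i)\le\frac{(Q\Sigma Q)_{jj}}{Q_{jj}}=1.
\]
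Take any $\sigma'\in(0,\infty)^{S'}$. Convexity, followed by $\theta_i\ge\bar\theta_i\ge0$ and $\log x+1/x\ge1$, gives
\begin{align*}
F_{S'}(\sigma')
&\ge\log\Delta_{S'}(\sigma)+\sum_{i\in J(S')}\Bigl(\bar\theta_i\log\frac{\sigma_i'}{\sigma_i}+\theta_i\frac{\sigma_i}{\sigma_i'}\Bigr)-\Lambda|S'|\\
&\ge\log\Delta_{S'}(\sigma)+\sum_{i\in J}\bar\theta_i-\Lambda|S'|\\
&\ge\Phi(S)+\log Q_{jj}-1+\Lambda.
\end{align*}
Minimize over $\sigma'$ and use $\Phi(S')\le\Phi(S)$. This gives $Q_{jj}\le e^{1-\Lambda}=14^{-2}$.
\end{proof}

\paragraph{The fit.}
Given $y$, define $r\in\R^S$ by
\[
r_j=(\Sigma Qy_S)_j\quad(j\in J),\qquad r_j=0\quad(j\in S\setminus J).
\]
The space $\col(X_S)$ contains $y_S-\Sigma Qy_S$, and it contains $e_j$ for each $j\in S\setminus J$. So $y_S-r=X_S\widehat\beta$ for a unique $\widehat\beta$. Put $Ay=X\widehat\beta$. If $y\in L$, then $r=0$ and $Ay=y$. Thus $A$ is a linear fit, and $(By)_S=r$.

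We will use the matrix $P=G_S^\top QG_S$. Since $Q\preceq\Sigma^{-1}$ and $G_SG_S^\top\preceq\Sigma$, it satisfies $0\preceq P\preceq I$.

\begin{lemma}[Regularity]
\label{lem:regular}
The fit $A$ is regular.
\end{lemma}

\begin{proof}
Set $Ty=Q^{1/2}y_S$. For $j\in J$, set $\tau_j=Q^{1/2}e_j/q_j$ and $\varphi_j=Q^{1/2}\Sigma e_j$. Then $TX=0$, each $\tau_j$ is a unit vector, and $q_j\in(0,1/14]$ by Lemma~\ref{lem:remove}.

Agents outside $S$ are ignored, and agents in $S\setminus J$ are interpolated. Both kinds have $Te_i=0$, which proves (R1).

The two identities in (R2) hold by construction. Since $\sigma_jq_j=2$,
\[
\varphi_j-2\tau_j=Q^{1/2}R_Se_j=Q^{1/2}G_Sg_j.
\]
This vector has squared norm $g_j^\top Pg_j\le1$, which completes (R2).

Finally, (R3) follows from
\[
\sum_{j\in J}2q_j\tau_j\tau_j^\top=Q^{1/2}\diag(\sigma)Q^{1/2}\preceq Q^{1/2}\Sigma Q^{1/2}\preceq I.\qedhere
\]
\end{proof}

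\subsection{Omitted agents are predicted accurately}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
By Lemma~\ref{lem:regular}, only the error bound remains. The entry $(BRB^\top)_{kk}$ is the squared norm of row $k$ of $BG$. It therefore suffices to prove $|(By)_k|\le29$ whenever $y=Gh$ and $\norm h\le1$. Fix such an $h$, and note that $\norm{Ty}^2=h^\top Ph\le1$.

\medskip\noindent\textbf{Residuals on the selected set.}
Since $R_SQy_S=G_SPh$, we can write
\begin{equation}
(By)_j=\ip{g_j}{Ph}+z_j\qquad(j\in S),
\label{eq:split}
\end{equation}
where
\[
z_j=\sigma_j(Qy_S)_j=2\ip{\tau_j}{Ty}\quad(j\in J),
\qquad
z_j=-\ip{g_j}{Ph}\quad(j\in S\setminus J).
\]
In both cases $|z_j|\le2$. So $|(By)_j|\le3$ for $j\in S$. Moreover,
\[
\sum_{j\in J}\frac{z_j^2}{\sigma_j}=y_S^\top Q(\Sigma-R_S)Qy_S=h^\top(P-P^2)h,
\]
and consequently
\begin{equation}
\norm{(I-P)h}^2+\sum_{j\in J}\frac{z_j^2}{\sigma_j}=h^\top(I-P)h\le1.
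\label{eq:energy}
\end{equation}

\medskip\noindent\textbf{Adding an agent.}
Let $k\notin S$ and $S'=S+k$. Let $\sigma'$ minimize $F_{S'}$, with associated matrices $\Sigma'$ and $Q'$. Put
\[
J'=J(S')\cap S\supseteq J,\qquad
\theta_j'=\frac4{\sigma_j'}\quad(j\in J'),\qquad
\nu=\frac1{Q'_{kk}}=\frac{\Delta_{S'}(\sigma')}{\Delta_S(\sigma')}.
\]
We measure the change from $\sigma$ to $\sigma'$ by the nonnegative numbers
\[
\gamma_j=\begin{cases}
\theta_j'-\theta_j-\theta_j\log(\theta_j'/\theta_j),&j\in J,\\
\theta_j',&j\in J'\setminus J,
\end{cases}
\qquad\Gamma=\sum_{j\in J'}\gamma_j.
\]
Convexity and \eqref{eq:stationary} give
\[
\log\Delta_S(\sigma')\ge\log\Delta_S(\sigma)-\sum_{j\in J}\theta_j\log(\theta_j'/\theta_j).
\]
Dropping the positive term $4/\sigma_k'$ from $F_{S'}(\sigma')$, we obtain
\[
\Phi(S')\ge\log\nu+\log\Delta_S(\sigma')+\sum_{j\in J'}\theta_j'-\Lambda(|S|+1)
\ge\Phi(S)+\log\nu+\Gamma-\Lambda.
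\]
Since $S$ maximizes $\Phi$, it follows that
\begin{equation}
\nu\le e^{\Lambda-\Gamma}.
\label{eq:add}
\end{equation}

\medskip\noindent\textbf{Passing from $\sigma$ to $\sigma'$.}
For $x>0$, the inequality $\log(x/2)\le x/2-1$ rearranges to $x\le2(x-1-\log x)+2\log2$. Taking $x=\theta_j'/\theta_j$ gives $\theta_j'\le2\gamma_j+(2\log2)\theta_j$ for $j\in J$. Multiplying by $z_j^2/4\le1$, we get
\[
\frac{z_j^2}{\sigma_j'}\le2\gamma_j+(2\log2)\frac{z_j^2}{\sigma_j}\qquad(j\in J).
\]
For $j\in J'\setminus J$, we have $z_j^2/\sigma_j'\le\gamma_j$ directly. Since $2\log2\ge1$, summing and applying \eqref{eq:energy} yields
\begin{equation}
\norm{(I-P)h}^2+\sum_{j\in J'}\frac{z_j^2}{\sigma_j'}\le2(\Gamma+\log2)\le4e^{\Gamma-1}.
\label{eq:new-energy}
\end{equation}
The last step is $x\le e^{x-1}$ at $x=\Gamma+\log2$.

\medskip\noindent\textbf{The residual of agent $k$.}
Let $\alpha=\nu Q'e_k\in\R^{S'}$. This vector has $\alpha_k=1$ and is supported on $J'\cup\{k\}$. By \eqref{eq:Q}, it satisfies $X_{S'}^\top\alpha=0$ and
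\begin{equation}
\norm{G_{S'}^\top\alpha}^2+\sum_{j\in S'}\sigma_j'\alpha_j^2=\alpha^\top\Sigma'\alpha=\nu.
\label{eq:alpha}
\end{equation}
Since $Ay\in L$, we have $\alpha^\top(By)_{S'}=\alpha^\top y_{S'}=\ip{G_{S'}^\top\alpha}{h}$. Substituting \eqref{eq:split} and solving for the coordinate $k$ gives
\[
(By)_k=\ip{g_k}{Ph}+\ip{G_{S'}^\top\alpha}{(I-P)h}-\sum_{j\in J'}\alpha_jz_j.
\]
The first term has absolute value at most $1$. Apply Cauchy--Schwarz to the other terms together, using \eqref{eq:alpha} and \eqref{eq:new-energy}. With \eqref{eq:add}, this gives
\[
|(By)_k|\le1+\sqrt{4\nu e^{\Gamma-1}}\le1+2e^{(\Lambda-1)/2}=1+2\cdot14=29.\qedhere
\]
\end{proof}

\end{document}
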